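\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\gm}{\overline{\varphi}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{Finiteness of the Number of Critical Points of Gaussian Mixtures\\ on Tori, Curved Spaces and Semialgebraic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite Gaussian mixtures on $\RR^d$ are known to have finitely many critical points. We extend this theorem to wrapped heteroscedastic mixtures on all tori and cylinders, to Riemannian Gaussian mixtures on hyperbolic spaces and positive-definite matrices, and to mixtures under semialgebraic constraints. These results follow from one principle: for a large class of positive mixtures, every component is constant along every curve of critical points. For semialgebraic log-densities, the principle gives a necessary and sufficient condition for finiteness.
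\end{abstract}

\section{Introduction}

Modal clustering and kernel density estimation lead to the study of the critical points of
\begin{align}
\gm(x)=\sum_{i=1}^k w_i\,\varphi(x;\mu_i,\Sigma_i),\qquad x\in\RR^d,
\label{eq:mixture}
\end{align}
where $w_i>0$, $\mu_i\in\RR^d$, $\Sigma_i\succ0$, and $\varphi(x;\mu,\Sigma):=\det(\Sigma)^{-1/2}\exp(-(x-\mu)^\top\Sigma^{-1}(x-\mu)/2)$. Many sample spaces call for a variant of \eqref{eq:mixture}. For angular data, the components are wrapped around a torus or restricted to a sphere \citep{MJ}. For covariance matrices, they are defined by a geodesic distance \citep{Said}.

Even on $\RR^d$, the bounds on the number of modes by \citet{AEH} and \citet{Nguyen} had to assume that this number is finite. \citet{Wang} proved finiteness of the critical set for equal covariances, by combining curve selection with the transcendence theorem of \citet{Ax71}. \citet{Okuno} and \citet{AR} then proved it for arbitrary covariances. The most general result that we know is the ridgeline criterion of \citet[Theorem~4.2]{AR}. It applies to $\sum_iw_ie^{g_i}$ on $\RR^d$ with polynomial $g_i$. It assumes that the critical set is compact, and that the system $\sum_i\beta_i\nabla g_i(x)=0$ has finitely many complex solutions for all $\beta$ in a Zariski-open set containing every positive vector. On tori, \citet{CLZ} showed that a single wrapped Gaussian in dimension two has four or six critical points. We are not aware of a general finiteness theorem on tori or curved spaces.

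\subsection{Main result}

We write $\Crit(f)$ for the set of critical points of $f$. A submanifold of $\RR^d$, or a function on it, is \emph{Nash} if it is real analytic and semialgebraic. Our result for Gaussian components is the following.

\begin{theorem}\label{thm:gauss}
Let $w_1,\dots,w_k>0$.
\begin{enumerate}
\item[(i)] Let $\Lambda_1,\dots,\Lambda_k$ be discrete subgroups of $\RR^d$ of arbitrary ranks. For all $\mu_i\in\RR^d$ and $\Sigma_i\succ0$, the function
\[
f(x)=\sum_{i=1}^k w_i\sum_{\lambda\in\Lambda_i}\varphi(x;\mu_i+\lambda,\Sigma_i)
\]
has finitely many critical points in every bounded set. If $\Lambda_1=\dots=\Lambda_k=\Lambda$, it has finitely many critical points on $\RR^d/\Lambda$.
\item[(ii)] Let $X$ be a real hyperbolic space, or the cone of positive-definite matrices with its affine-invariant metric. For all $\mu_i\in X$ and $\sigma_i>0$, the function
\[
f(x)=\sum_{i=1}^k w_i\exp\bigl(-\dist(x,\mu_i)^2/(2\sigma_i^2)\bigr)
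\]
has finitely many critical points. The same holds on the sphere $S^d\subset\RR^{d+1}$, with the nonsmooth points $-\mu_i$ removed, if the $\mu_i$ span a subspace of dimension at least $d$.
\item[(iii)] Let $M\subseteq\RR^d$ be a Nash manifold, and let $q_i(x):=(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)$ for the mixture \eqref{eq:mixture}. Then $q=(q_1,\dots,q_k)$ takes finitely many values on $\Crit(\gm|_M)$. In particular, $\Crit(\gm|_M)$ is finite whenever $q$ is finite-to-one on $M$.
\end{enumerate}
\end{theorem}

The main theorem of \citet{Okuno} is the case $\Lambda=\{0\}$ of (i). For $\Lambda\ne\{0\}$ there are infinitely many Gaussian terms, and $k=1$ already covers the heat kernel of every flat torus in every dimension. The last condition in (iii) holds for all $M$ if, for example, the covariances are equal and the affine span of the centers has dimension at least $d-1$. Indeed, the values of the $q_i-q_1$ then confine $x$ to a line, and the value of $q_1$ leaves at most two points.

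Theorem~\ref{thm:gauss} is a consequence of a more general statement. Fix a Nash manifold $M$. We call a real-analytic function $\ell:M\to\RR$ \emph{logarithmic} if
\begin{equation}
d\ell=\sum_j c_j\,\frac{d\rho_j}{\rho_j}
\label{eq:log}
\end{equation}
for finitely many $c_j\in\CC$ and $\rho_j:M\to\CC\setminus\{0\}$ whose real and imaginary parts are Nash. Logarithms of positive Nash functions and arctangents of Nash functions are examples. We allow components of two types:
\begin{enumerate}
\item[(A)] $f_i(x)=\sum_{n\in\ZZ^{r_i}}\exp\bigl(g_i(x)+n^\top a_i(x)-n^\top B_in/2\bigr)$, where $r_i\ge0$, the maps $g_i:M\to\RR$ and $a_i:M\to\RR^{r_i}$ are Nash, and $B_i\succ0$ is a constant matrix. For $r_i=0$ this means $f_i=e^{g_i}$.
\item[(B)] $f_i(x)=\exp(-\|\ell_i(x)\|^2/2)$, where $\ell_i$ is a vector of logarithmic functions.
\end{enumerate}
By convention, $\ell_i$ is the empty vector in type (A), while $g_i=0$ and $r_i=0$ in type (B). Let $T:=(g_i,a_i,\ell_i)_{i=1}^k$, so that $T(x)$ determines every $f_i(x)$.

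\begin{theorem}\label{thm:main}
Let $f=\sum_{i=1}^kw_if_i$, where $w_i>0$ and each $f_i$ is of type (A) or (B). Then $T$ is locally constant on $\Crit(f)$. If $\Crit(f)$ is compact, or if all $r_i=0$, then $T$ takes finitely many values on $\Crit(f)$.
\end{theorem}

No concavity, growth or genericity condition is imposed on the $g_i$. For semialgebraic log-densities, we can therefore say exactly when finiteness holds.

\begin{corollary}\label{cor:criterion}
Let $g=(g_1,\dots,g_k):M\to\RR^k$ be Nash. For $c\in\RR^k$ and $\beta\in(0,\infty)^k$, set
\[
S(c,\beta):=\Bigl\{x\in M\Bigm| g(x)=c,\ \sum_{i=1}^k\beta_i\,dg_i(x)=0\Bigr\}.
\]
For any positive weights, $\Crit(\sum_iw_ie^{g_i})$ is a finite union of such sets, and hence is semialgebraic. It is finite for all positive weights if and only if every $S(c,\beta)$ is finite.
\end{corollary}

Corollary~\ref{cor:criterion} contains the ridgeline criterion, removes its compactness assumption, and weakens its fiber condition by adding the equations $g(x)=c$. For instance, take $g_{1},g_2=-(\|x\|^2-1)^2\pm x_1$ on $\RR^2$. The ridgeline fiber over $\beta=(1,1)$ contains a circle, but $g$ is finite-to-one, so the corollary applies. It also applies to the Laplace kernels $g_i=-\|x-\mu_i\|/\sigma_i$ on $\RR^d\setminus\{\mu_1,\dots,\mu_k\}$. There, once the distances are fixed, $\sum_i\beta_i\nabla g_i=0$ is a nonsingular linear system in $x$.

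\begin{remark}\label{rem:sharp}
Positivity of the weights is essential in Theorem~\ref{thm:main}. If $h$ is a sum of two standard Gaussians on $\RR^2$ with distinct centers, the signed mixture $2ch-h^2$ is critical along the level curve $\{h=c\}$, and its terms vary along that curve. The condition on the sphere in Theorem~\ref{thm:gauss}(ii) cannot be dropped either: two equal components at the poles of $S^2$ make the whole equator critical.
\end{remark}

\begin{remark}\label{rem:torus}
On a torus, the number of modes has no bound in terms of $(d,k)$, so Theorem~\ref{thm:gauss}(i) cannot come from a Khovanskii-type count in these parameters. Put $\theta(u):=\sum_{n\in\ZZ}e^{-(u-n)^2}$. Then $\theta(x_2)+\theta(x_2-Nx_1)$ has $N$ strict maxima on $\RR^2/\ZZ^2$. Each summand is a uniform limit of multiples of wrapped Gaussians, obtained by sending the variance in a complementary unimodular coordinate to infinity. Hence two wrapped components can have at least $N$ modes.
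\end{remark}

Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:app} derives the other two statements.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The earlier proofs use the ridgeline equation of \citet{RL} to show that $x$ is algebraic over the component values, and then compare transcendence degrees. That step is unavailable here. We instead turn the critical equation into a linear relation among differential forms, and show that the relation survives when its coefficients are frozen at one point. Positivity of the weights is then used twice, first through Riemann's bilinear relation and then through the monotonicity of the exponential.

The reduction to an analytic curve follows \citet{Wang}. Lemmas~\ref{lem:freeze} and~\ref{lem:residue} are the tools in the proof of the theorem of \citet{Ax71}. The use of closed forms on abelian varieties in such arguments goes back to \citet{Ax72} and \citet{BK}.

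\subsection{Reduction to a curve}

We first note that the second assertion follows from the first. This is clear if $\Crit(f)$ is compact. Suppose that all $r_i=0$. Partition $M$ into finitely many connected Nash manifolds on which the real and imaginary parts of all the $\rho_j$ in \eqref{eq:log} have constant signs. On each piece, an entry of $\ell_i$ is a constant plus a linear combination of logarithms and arctangents of semialgebraic functions. Thus $f$ is definable in the o-minimal structure $\RR_{\mathrm{an},\exp}$ \citep{DM}. It follows that $\Crit(f)$ has finitely many connected components, and a locally constant map on it has finite image.

Suppose now that $T|_{\Crit(f)}$ is not locally constant at $x^\ast$. Then $x^\ast$ lies in the closure of the semianalytic set $\{x\in\Crit(f)\mid T(x)\ne T(x^\ast)\}$. Curve selection \citep[Section~19, Proposition~2]{Loj} gives a real-analytic curve in this set that tends to $x^\ast$, and $T$ is not constant on it. It therefore suffices to prove the following claim:
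\begin{center}
\emph{$T\circ\eta$ is constant for every real-analytic $\eta:I\to\Crit(f)$ on an open interval $I$.}
\end{center}
By the identity theorem we may shrink $I$. Using a Nash chart, we may thus assume that $M$ is an open ball in a Euclidean space. Below, a function on $M$ and its composition with $\eta$ share the same symbol.

\subsection{Differential forms along the curve}

Let $\mathcal O$ be the ring of complex-valued real-analytic functions on $I$, and let $F$ be its fraction field. The derivation $D=d/dt$ of $F$ has kernel $\CC$. Let $\Omega=\Omega_{F/\CC}$ be the $F$-vector space of K\"ahler differentials, and let $\delta$ be the exterior derivative on $\bigwedge^\bullet\Omega$. This is not the ordinary differential on $I$: algebraically independent functions have $F$-linearly independent images under $\delta$. Since $\Omega$ is the direct limit of the modules $\Omega_{R/\CC}$ over finitely generated $\CC$-subalgebras $R\subset F$, any finitely many identities in $\Omega$ already hold over one such $R$.

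Let $\iota$ be contraction with $D$, so that $\iota(u\,\delta v)=u\,Dv$. The Lie derivative $L:=\iota\delta+\delta\iota$ is $\CC$-linear on $\Omega$, and
\[
L(u\omega)=(Du)\,\omega+u\,L\omega\qquad(u\in F,\ \omega\in\Omega).
\]

\begin{lemma}\label{lem:chain}
If $h$ is Nash on $M$, then $\delta h=\sum_j(\partial_jh)\,\delta\eta_j$.
\end{lemma}

\begin{proof}
By the Artin--Mazur theorem \citep[Theorem~8.4.4]{BCR}, $h$ is a coordinate of a Nash map $y:M\to\RR^m$ that satisfies $m$ polynomial equations $P(x,y(x))=0$, with $\partial_yP$ invertible at a prescribed point of the curve. Then $\partial_yP$, evaluated along the curve, is invertible over $F$. Applying $\delta$ to $P(\eta,y(\eta))=0$ gives $\delta y=-(\partial_yP)^{-1}(\partial_xP)\,\delta\eta$. The matrix $-(\partial_yP)^{-1}\partial_xP$ is the Jacobian of $y$.
\end{proof}

\begin{lemma}\label{lem:freeze}
Elements of $\ker L$ that are linearly independent over $\CC$ are linearly independent over $F$. Consequently, if $\omega_j\in\ker L$ and $u_j\in\mathcal O$ satisfy $\sum_ju_j\omega_j=0$, then $\sum_ju_j(s)\,\omega_j=0$ for every $s\in I$.
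\end{lemma}

\begin{proof}
Take a shortest nontrivial $F$-linear relation among the given elements, scaled so that one coefficient is $1$. Applying $L$ differentiates the coefficients and gives a shorter relation. Hence all the coefficients are constant, a contradiction. For the second statement, write $\omega_j=\sum_bc_{jb}e_b$ in a $\CC$-basis $(e_b)$ of the $\CC$-span of the $\omega_j$. By the first statement, $\sum_ju_jc_{jb}=0$ for each $b$. Evaluate these identities at $s$.
\end{proof}

\begin{lemma}\label{lem:residue}
If $\sum_jc_j\,\delta u_j/u_j=\delta v$ with $c_j\in\CC$, $u_j\in F\setminus\{0\}$ and $v\in F$, then $v\in\CC$.
\end{lemma}

\begin{proof}
The identity holds over a finitely generated subfield, which is the function field of a smooth projective variety. If $v\notin\CC$, then $v$ has a pole of some order $m\ge1$ along a prime divisor. There $\delta v$ has a pole of order $m+1$, while the left-hand side has at most a simple pole.
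\end{proof}

\subsection{Forms attached to the lattice sums}

Fix $i$ with $r_i\ge1$. Then $f_i=e^{g_i}\Theta_i(a_i)$, where
\[
\Theta_i(z):=\sum_{n\in\ZZ^{r_i}}\exp(n^\top z-n^\top B_in/2),\qquad z\in\CC^{r_i},
\]
is a Riemann theta function. We use the following classical facts \citep[Chapter~2]{GH}. The torus $\mathcal A_i:=\CC^{r_i}/(2\pi\ii\,\ZZ^{r_i}+B_i\ZZ^{r_i})$ is a projective variety. The divisor $\{\Theta_i=0\}$ is ample, so its complement $U_i\subset\mathcal A_i$ is an affine variety.

Put $Z_i:=\nabla\Theta_i/\Theta_i$. Shifting the summation index gives
\begin{equation}
Z_i(z+2\pi\ii\,m+B_in)=Z_i(z)+n\qquad(m,n\in\ZZ^{r_i}).
\label{eq:quasi}
\end{equation}
Hence the symmetric matrix $H_i:=\nabla^2\log\Theta_i$ is periodic. Its entries are meromorphic, and therefore rational, on $\mathcal A_i$, and they are regular on $U_i$. Thus $dz$ and $dZ_i=H_i\,dz$ are vectors of closed algebraic one-forms on $U_i$.

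Since $\Theta_i>0$ on $\RR^{r_i}$, the path $t\mapsto a_i(t)$ projects into $U_i$. Composition with this path is a homomorphism $\CC[U_i]\to\mathcal O$. It sends algebraic forms on $U_i$ to K\"ahler forms and commutes with exterior derivatives. Let $\alpha_i\in\Omega^{r_i}$ be the image of $dz$. Applying $\iota$ to the image of a one-form gives its ordinary pull-back to $I$ divided by $dt$, so $\iota\alpha_i=Da_i$. Define
\[
\zeta_i:=Z_i(a_i)\in\mathcal O^{r_i},\qquad
\xi_i:=\alpha_i-\delta a_i,\qquad
\tau_i:=H_i(a_i)\,\alpha_i-\delta\zeta_i .
\]
The entries of $\xi_i$ and $\tau_i$ are annihilated by both $\delta$ and $\iota$, so they lie in $\ker L$. We write $\xi^\top\wedge\tau:=\sum_b\xi_b\wedge\tau_b$. The symmetry of $H_i$ gives $\alpha_i^\top\wedge H_i(a_i)\alpha_i=0$, and therefore
\begin{equation}
\xi_i^\top\wedge\tau_i=\delta\zeta_i^\top\wedge\alpha_i-\delta a_i^\top\wedge\tau_i=\delta\bigl(\zeta_i^\top\alpha_i-a_i^\top\tau_i\bigr).
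\label{eq:primitive}
\end{equation}
If $r_i=0$, all these vectors are empty and the corresponding terms are zero.

\begin{lemma}\label{lem:positive}
If $\sum_ic_i\,\xi_i^\top\wedge\tau_i=0$ for some real numbers $c_i>0$, then every $a_i$ is constant on $I$.
\end{lemma}

\begin{proof}
Only indices with $r_i\ge1$ matter. Among the entries of the $\xi_i$ and $\tau_i$, choose a basis $(e_b)$ of their $\CC$-span, and write
\begin{equation}
\xi_i=\sum_bu_{ib}\,e_b,\qquad\tau_i=\sum_bv_{ib}\,e_b,\qquad u_{ib},v_{ib}\in\CC^{r_i}.
\label{eq:expand}
\end{equation}
By Lemma~\ref{lem:freeze}, the $e_b$ are independent over $F$, and hence so are the $e_b\wedge e_{b'}$ with $b<b'$. The hypothesis thus yields
\begin{equation}
\sum_ic_i\bigl(u_{ib}^\top v_{ib'}-u_{ib'}^\top v_{ib}\bigr)=0\qquad\text{for all }b,b'.
\label{eq:isotropic}
\end{equation}

Choose a finitely generated $\CC$-algebra $R\subset F$ that contains the images of all $\CC[U_i]$ and the entries of all $a_i$ and $\zeta_i$, and over which \eqref{eq:expand} holds. Then $W:=\operatorname{Spec}R$ is an irreducible affine variety, with morphisms $\psi_i:W\to U_i$ such that $\alpha_i=\psi_i^\ast dz$.

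Suppose that some $a_j$ is not constant. Regular functions separate the points of $U_j$, so the image of $\CC[U_j]$ in $R$ is larger than $\CC$, and $\psi_j$ is not constant. Take an irreducible curve in $W$ on which $\psi_j$ is not constant. Let $Y^\circ$ be its normalization, and let $Y\supset Y^\circ$ be the associated compact Riemann surface. As $\mathcal A_i$ is projective, each $\psi_i$ induces a holomorphic map $Y\to\mathcal A_i$.

Write a local lift of this map as $z_i=2\pi\ii\,m_i+B_in_i$, with real vectors $m_i$ and $n_i$. Then $dm_i$ and $dn_i$ are globally defined closed forms on $Y$. Denote their periods over a loop $\gamma$ by $m_i(\gamma),n_i(\gamma)\in\ZZ^{r_i}$. The entries of $a_i$ and $\zeta_i$ belong to $R$, so they are single-valued functions on $Y^\circ$ and their differentials have no periods. By \eqref{eq:quasi}, every loop $\gamma$ in $Y^\circ$ therefore satisfies
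\[
\int_\gamma\xi_i=2\pi\ii\,m_i(\gamma)+B_in_i(\gamma),\qquad\int_\gamma\tau_i=n_i(\gamma).
\]
Multiply \eqref{eq:isotropic} by $\int_\gamma e_b\int_{\gamma'}e_{b'}$ and sum over $b$ and $b'$. The terms containing $B_i$ cancel because $B_i$ is symmetric, and we obtain
\begin{equation}
\sum_ic_i\bigl(m_i(\gamma)^\top n_i(\gamma')-m_i(\gamma')^\top n_i(\gamma)\bigr)=0
\label{eq:periods}
\end{equation}
for all loops $\gamma,\gamma'$ in $Y^\circ$.

Riemann's bilinear relation states that closed one-forms $\phi,\phi'$ on $Y$ satisfy
\[
\int_Y\phi\wedge\phi'=\sum_l\Bigl(\int_{\gamma_l}\phi\int_{\gamma'_l}\phi'-\int_{\gamma'_l}\phi\int_{\gamma_l}\phi'\Bigr),
\]
where $(\gamma_l,\gamma'_l)_l$ is a symplectic basis of $H_1(Y,\ZZ)$. This basis can be represented by loops avoiding the finite set $Y\setminus Y^\circ$. Hence \eqref{eq:periods} gives $\sum_ic_i\int_Ydn_i^\top\wedge dm_i=0$.

On the other hand, $n_i=B_i^{-1}\operatorname{Re}z_i$ and $m_i=\operatorname{Im}z_i/(2\pi)$. In a local holomorphic coordinate $y=y_1+\ii y_2$, with $z_i'=dz_i/dy$, this gives
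\[
dn_i^\top\wedge dm_i=\frac1{2\pi}\,\overline{z_i'}^{\,\top}B_i^{-1}z_i'\;dy_1\wedge dy_2 .
\]
Every integral $\int_Ydn_i^\top\wedge dm_i$ is thus nonnegative, and the one with $i=j$ is positive. Since all $c_i>0$, this is a contradiction.
\end{proof}

\subsection{Freezing the critical equation}

To each entry of $\ell_i$, with $d\ell$ as in \eqref{eq:log}, attach the K\"ahler form $\sum_jc_j\,\delta\rho_j/\rho_j$. By Lemma~\ref{lem:chain}, applied to the real and imaginary parts of the $\rho_j$, this form equals $\sum_l(\partial_l\ell)\,\delta\eta_l$. Collect these forms in a vector $\kappa_i$, and put $\nu_i:=\kappa_i-\delta\ell_i$. The entries of $\nu_i$ are annihilated by $\delta$ and $\iota$, so they lie in $\ker L$.

Next, set $p_i:=w_if_i\circ\eta>0$ and $G_i:=g_i-\|\ell_i\|^2/2$, so that $p_i=w_ie^{G_i}\Theta_i(a_i)$, with $\Theta_i=1$ if $r_i=0$. Define
\[
\omega_i:=\frac{\delta p_i}{p_i}-\delta G_i-\zeta_i^\top\alpha_i+a_i^\top\tau_i .
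\]
We have $\iota\omega_i=Dp_i/p_i-DG_i-\zeta_i^\top Da_i=0$, and \eqref{eq:primitive} gives
\begin{equation}
\delta\omega_i=-\xi_i^\top\wedge\tau_i .
\label{eq:domega}
\end{equation}
As $\iota$ annihilates $\xi_i$ and $\tau_i$, it also annihilates $\delta\omega_i$. Hence $\omega_i\in\ker L$.

We now use that $\eta$ lies in $\Crit(f)$. First, $\sum_ip_i=f\circ\eta$ is constant, so $\sum_i\delta p_i=0$. Second, $\sum_l(\partial_lf)\,\delta\eta_l=0$, and by Lemma~\ref{lem:chain} this reads
\[
\sum_ip_i\bigl(\delta g_i-\ell_i^\top\kappa_i+\zeta_i^\top\delta a_i\bigr)=0 .
\]
The definitions give
\[
\omega_i+\ell_i^\top\nu_i+\zeta_i^\top\xi_i-a_i^\top\tau_i=\frac{\delta p_i}{p_i}-\bigl(\delta g_i-\ell_i^\top\kappa_i+\zeta_i^\top\delta a_i\bigr).
\]
Multiplying by $p_i$ and summing over $i$, we find
\[
\sum_ip_i\bigl(\omega_i+\ell_i^\top\nu_i+\zeta_i^\top\xi_i-a_i^\top\tau_i\bigr)=0 .
\]
This is a relation among elements of $\ker L$ with coefficients in $\mathcal O$. By Lemma~\ref{lem:freeze}, for every fixed $s\in I$,
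\begin{equation}
\sum_ip_i(s)\bigl(\omega_i+\ell_i(s)^\top\nu_i+\zeta_i(s)^\top\xi_i-a_i(s)^\top\tau_i\bigr)=0 .
\label{eq:frozen}
\end{equation}

The coefficients in \eqref{eq:frozen} are constants. Applying $\delta$ and using \eqref{eq:domega}, we get $\sum_ip_i(s)\,\xi_i^\top\wedge\tau_i=0$. By Lemma~\ref{lem:positive}, every $a_i$ is constant on $I$. The homomorphisms $\CC[U_i]\to\mathcal O$ then take values in $\CC$, and the $\zeta_i$ are constant, so $\alpha_i=\xi_i=\tau_i=0$. Equation \eqref{eq:frozen} reduces to
\[
\sum_ip_i(s)\Bigl(\frac{\delta p_i}{p_i}+\ell_i(s)^\top\kappa_i\Bigr)=\delta v_s,\qquad
v_s:=\sum_ip_i(s)\bigl(G_i+\ell_i(s)^\top\ell_i\bigr).
\]
The left-hand side is a $\CC$-linear combination of forms $\delta u/u$, so $v_s$ is constant by Lemma~\ref{lem:residue}. Written out, $v_s(t)-v_s(s)=0$ is the identity
\[
\sum_ip_i(s)\Bigl(g_i(t)-g_i(s)-\tfrac12\|\ell_i(t)-\ell_i(s)\|^2\Bigr)=0\qquad(s,t\in I).
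\]
Adding the same identity with $s$ and $t$ exchanged, and changing sign, we arrive at
\begin{equation}
\sum_i\bigl(p_i(t)-p_i(s)\bigr)\bigl(g_i(t)-g_i(s)\bigr)+\sum_i\frac{p_i(t)+p_i(s)}2\,\|\ell_i(t)-\ell_i(s)\|^2=0 .
\label{eq:monotone}
\end{equation}
In type (B) we have $g_i=0$. In type (A), $p_i$ is a positive constant times $e^{g_i}$, because $a_i$ is constant. In both cases, the $i$th term of the first sum is nonnegative and vanishes only if $g_i(t)=g_i(s)$. The terms of the second sum are also nonnegative. Hence \eqref{eq:monotone} forces all $g_i$ and $\ell_i$ to be constant on $I$. This proves the claim and the theorem. \qed

\section{Proofs of Theorem~\ref{thm:gauss} and Corollary~\ref{cor:criterion}}\label{sec:app}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(i)]
Write $\Lambda_i=P_i\ZZ^{r_i}$, where the $d\times r_i$ matrix $P_i$ has full column rank, and put $A_i:=\Sigma_i^{-1}$. With
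\[
g_i(x):=\log\varphi(x;\mu_i,\Sigma_i),\qquad a_i(x):=P_i^\top A_i(x-\mu_i),\qquad B_i:=P_i^\top A_iP_i,
\]
we have $\varphi(x;\mu_i+P_in,\Sigma_i)=\exp(g_i(x)+n^\top a_i(x)-n^\top B_in/2)$. Thus the $i$th lattice sum $f_i$ is of type (A), and $T(x)$ determines all the numbers $\beta_{i\lambda}:=w_i\varphi(x;\mu_i+\lambda,\Sigma_i)$. A critical point satisfies
\[
\Bigl(\sum_{i,\lambda}\beta_{i\lambda}A_i\Bigr)x=\sum_{i,\lambda}\beta_{i\lambda}A_i(\mu_i+\lambda).
\]
Both series converge absolutely, and the matrix on the left is positive definite. Hence $T$ is injective on $\Crit(f)$. By Theorem~\ref{thm:main} it is also locally constant there, so $\Crit(f)$ is discrete. Being closed, $\Crit(f)$ meets each bounded set in finitely many points.

Now let all $\Lambda_i=\Lambda$. After a linear change of coordinates, $\Lambda=\ZZ^r\times\{0\}$ and $x=(y,z)\in\RR^r\times\RR^{d-r}$. It suffices to show that $z$ is bounded on $\Crit(f)$, and we may assume $r<d$. Factoring each Gaussian into the marginal of $z$ and the conditional of $y$ given $z$, we obtain
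\[
f_i(y,z)=\exp\bigl(-(z-b_i)^\top S_i(z-b_i)/2\bigr)\,u_i(y-C_iz).
\]
Here $S_i\succ0$, and $u_i$ is smooth, positive and $\ZZ^r$-periodic. Since $\nabla\log u_i$ is bounded, $z^\top\nabla_z\log f_i=-z^\top S_iz+O(\|z\|)$ uniformly in $y$. Hence $z^\top\nabla_zf<0$ whenever $\|z\|$ is sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
On the first two spaces, $\dist(x,\mu_i)^2=\sum_j\log^2\rho_{ij}(x)$ for positive semialgebraic functions $\rho_{ij}$. For positive-definite matrices, these are the ordered eigenvalues of $\mu_i^{-1}x$. In the hyperboloid model of hyperbolic space there is one such function, $u_i+(u_i^2-1)^{1/2}$, where $u_i=\cosh\dist(x,\mu_i)$ is linear in $x$.

Partition $X$ into finitely many Nash manifolds on which all $\rho_{ij}$ are Nash \citep{BCR}. On each piece, the components are of type (B) with $\ell_i=(\sigma_i^{-1}\log\rho_{ij})_j$. A critical point of $f$ is also critical for the restriction of $f$ to its piece. By Theorem~\ref{thm:main}, the vector $(\dist(x,\mu_i))_i$ takes finitely many values on $\Crit(f)$.

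Fix one such value $(c_i)_i$, and put $\beta_i:=w_i\sigma_i^{-2}\exp(-c_i^2/(2\sigma_i^2))>0$. Every critical point of $f$ with these distances is a critical point of $\sum_i\beta_i\dist(\cdot,\mu_i)^2$. The space $X$ is complete, simply connected and nonpositively curved, so this function is strictly geodesically convex and has at most one critical point. Hence $\Crit(f)$ is finite.

On the sphere, put $u_i:=\mu_i^\top x$ and $\rho_i:=u_i+\ii(1-u_i^2)^{1/2}=e^{\ii\dist(x,\mu_i)}$. On the pieces of a partition as above, $d\dist(\cdot,\mu_i)=-\ii\,d\rho_i/\rho_i$, so the components are again of type (B). Hence $(\mu_i^\top x)_i$ takes finitely many values on $\Crit(f)$. By the span condition, each value confines $x$ to a line, which meets the sphere at most twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(iii)]
Apply Theorem~\ref{thm:main} on $M$ with $r_i=0$, $g_i=-q_i/2$ and weights $w_i\det(\Sigma_i)^{-1/2}$.
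\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criterion}]
By Theorem~\ref{thm:main}, $g$ takes finitely many values on the critical set. The critical points with $g(x)=c$ form exactly the set $S(c,\beta)$ with $\beta_i=w_ie^{c_i}$. This proves the first assertion and the sufficiency of the condition. Conversely, any $S(c,\beta)$ consists of critical points for the weights $w_i=\beta_ie^{-c_i}$.
\end{proof}

\section{Conclusion}

For positive mixtures of the components considered here, a curve of critical points can occur only where all the components are constant. This extends the finiteness theorem for Gaussian mixtures from $\RR^d$ to tori, cylinders, hyperbolic spaces, positive-definite matrices and constrained domains, and it replaces the ridgeline criterion by a necessary and sufficient one. The argument is qualitative and gives no new numerical bound on the number of modes.

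\section*{Declaration of AI use}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2019)]{AEH}
Am\'endola, C., Engstr\"om, A., and Haase, C. (2019). Maximum number of modes of Gaussian mixtures. \emph{Information and Inference}, 9:587--600.

\bibitem[Am\'endola and Rodriguez(2026)]{AR}
Am\'endola, C. and Rodriguez, J.~I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

\bibitem[Ax(1971)]{Ax71}
Ax, J. (1971). On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268.

\bibitem[Ax(1972)]{Ax72}
Ax, J. (1972). Some topics in differential algebraic geometry I: Analytic subgroups of algebraic groups. \emph{American Journal of Mathematics}, 94:1195--1204.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

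\bibitem[Brownawell and Kubota(1977)]{BK}
Brownawell, W.~D. and Kubota, K.~K. (1977). The algebraic independence of Weierstrass functions and some related numbers. \emph{Acta Arithmetica}, 33:111--149.

\bibitem[Chen et~al.(2026)]{CLZ}
Chen, Z., Long, C.-G., and Zhang, S. (2026). Classification of critical points of heat kernels on flat tori and Riemann theta functions. arXiv:2611.19067.

\bibitem[Griffiths and Harris(1978)]{GH}
Griffiths, P. and Harris, J. (1978). \emph{Principles of Algebraic Geometry}. Wiley.

\bibitem[{\L}ojasiewicz(1965)]{Loj}
{\L}ojasiewicz, S. (1965). \emph{Ensembles semi-analytiques}. IHES lecture notes.

\bibitem[Mardia and Jupp(2000)]{MJ}
Mardia, K.~V. and Jupp, P.~E. (2000). \emph{Directional Statistics}. Wiley.

\bibitem[Nguyen(2026)]{Nguyen}
Nguyen, H.~D. (2026). Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531.

\bibitem[Okuno(2026)]{Okuno}
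Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

\bibitem[Ray and Lindsay(2005)]{RL}
Ray, S. and Lindsay, B.~G. (2005). The topography of multivariate normal mixtures. \emph{Annals of Statistics}, 33:2042--2065.

\bibitem[Said et~al.(2017)]{Said}
Said, S., Bombrun, L., Berthoumieu, Y., and Manton, J.~H. (2017). Riemannian Gaussian distributions on the space of symmetric positive definite matrices. \emph{IEEE Transactions on Information Theory}, 63:2153--2170.

\bibitem[van~den Dries and Miller(1994)]{DM}
van~den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel Journal of Mathematics}, 85:19--56.

\bibitem[Wang(2026)]{Wang}
Wang (2026). Preprint on the finiteness of the critical set of homoscedastic Gaussian mixtures, cited here as described in arXiv:2608.30334 and arXiv:2608.28558.

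\end{thebibliography}

\end{document}
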